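# A Coupling Proof of the Bi-Lipschitz Constraint on Normalising Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Cornish, Caterini, Deligiannidis and Doucet: if a prior and a target have non-homeomorphic supports, then maps that push the prior ever closer to the target have diverging bi-Lipschitz constants. We take a limit of the joint laws of input and output, where the original proof takes a limit of the maps. The support of the limiting law is the graph of the required homeomorphism. This removes the need to bound the maps pointwise, to apply the Arzelà–Ascoli theorem, and to identify the pushforward of a limiting map. The same argument shows that the distortion cannot be confined to a set of vanishing prior mass.

## 1 Introduction

A *normalising flow* (Rezende & Mohamed, 2015) approximates a target distribution $P_X^\star$ on $\mathcal X=\mathbb R^{d_{\mathcal X}}$ by the law $f\#P_Z$ of $X$ in

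$$Z\sim P_Z,\qquad X:=f(Z), \tag{1}$$

where $P_Z$ is a *prior* on $\mathcal Z=\mathbb R^{d_{\mathcal Z}}$. For a flow, $f$ is a bijection, but we allow any measurable map, any two dimensions and any norms. The conditioning of $f$ is measured by its *bi-Lipschitz constant* $\operatorname{BiLip}f$. This is the infimum of the finite $M\ge1$ for which

$$M^{-1}\|z-z'\|\le\|x-x'\|\le M\|z-z'\| \tag{2}$$

holds for any two points $(z,x)$ and $(z',x')$ on the graph of $f$. It is infinite if there is no such $M$.

Cornish et al. (2020) proved that a topological mismatch between prior and target forces $\operatorname{BiLip}f$ to diverge as the approximation improves. Their proof extracts a convergent subsequence of maps. Most of its work goes into turning a hypothesis about measures into compactness of maps, and then turning convergence of maps back into a statement about measures.

Our contribution is a proof that needs neither conversion. It applies a familiar method from optimal transport and metric measure geometry (McCann, 1995; Sturm, 2012; Nakajima, 2024) to the joint law of $(Z,X)$. The only results we cite without proof are Prokhorov's theorem and the Portmanteau theorem.

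## 2 Bi-Lipschitz Constraints on Couplings

We write $\cong$ for "is homeomorphic to" and $\overset{\mathcal D}{\to}$ for weak convergence.

**Theorem 2.1** (Cornish et al., 2020, Theorem 2.1). *Let $P_Z$ and $P_X^\star$ be probability measures on $\mathbb R^{d_{\mathcal Z}}$ and $\mathbb R^{d_{\mathcal X}}$ with $\operatorname{supp}P_Z\not\cong\operatorname{supp}P_X^\star$. If measurable maps $f_n:\mathbb R^{d_{\mathcal Z}}\to\mathbb R^{d_{\mathcal X}}$ satisfy $f_n\#P_Z\overset{\mathcal D}{\to}P_X^\star$, then $\operatorname{BiLip}f_n\to\infty$.*

The idea is to read (2) as a condition on a *subset* of $\mathcal Z\times\mathcal X$. It survives limits, it treats the two coordinates alike, and any set that satisfies it is the graph of a homeomorphism between its two projections. The laws of $(Z,f_n(Z))$ have convergent marginals, so a subsequence converges to a *coupling*, that is, a joint law with marginals $P_Z$ and $P_X^\star$. If the constants stay bounded, the support of this coupling satisfies (2), and its projections are the two supports in the theorem. The complete proof is in Section B.2 of the Supplement.

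The argument does not need the output to be a function of the input, and it needs (2) only for most pairs of samples. It therefore gives a stronger result, in which the norms in (2) are read as distances.

**Proposition 2.2.** *Let $P_Z$ and $P_X^\star$ be probability measures on complete separable metric spaces, with $\operatorname{supp}P_Z\not\cong\operatorname{supp}P_X^\star$. Let $Q_n$ be joint laws whose marginals converge weakly to $P_Z$ and $P_X^\star$. Fix $M\in[1,\infty)$, and let $\delta_n$ be the probability that two independent samples from $Q_n$ violate (2). Then $\liminf_n\delta_n>0$.*

The proof is in Section B.3.

### 2.1 Practical Implications

The bi-Lipschitz constant is a worst-case quantity. Theorem 2.1 alone therefore leaves open that a flow is badly conditioned only on inputs that are almost never sampled. Proposition 2.2 excludes this. In the setting of Theorem 2.1, for any measurable sets $E_n$,

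$$P_Z(E_n)\to1\quad\Longrightarrow\quad\operatorname{BiLip}\big(f_n|_{E_n}\big)\to\infty .$$

Indeed, if these constants stayed below $M$ along a subsequence, then the laws of $(Z,f_n(Z))$ would have $\delta_n\le2P_Z(E_n^c)\to0$ along it.

The positive lower bound on $\delta_n$ must depend on $M$. For example, take $P_Z$ uniform on $[0,1]$, $f(z)=z+\mathbb I(z>1/2)$ and $P_X^\star=f\#P_Z$. For $M\ge3$, two samples violate (2) with probability $(M-1)^{-2}$.

## 3 Comparison with Related Proofs

### 3.1 Comparison with the Arzelà–Ascoli Proof

The proof of Cornish et al. (2020, Section B.3) is the only earlier proof of the full theorem that we know.

#### 3.1.1 Advantages

The table matches the stages of that proof with the three steps in Section B.2.

| Original proof | Present proof |
|---|---|
| Tightness of the pushforwards | Step 1 |
| A comparison of masses, giving points $z_n$ with $z_n$ and $f_n(z_n)$ bounded | Not needed |
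| Pointwise boundedness and equicontinuity of $(f_n)$ | Not needed |
| A subsequence $f_n\to f_\infty$, by Arzelà–Ascoli | A subsequence directly from tightness, in Step 1 |
| The inequalities (2) pass to the limit | Step 2 |
| An integral estimate showing $f_\infty\#P_Z=P_X^\star$ | Not needed |
| Propositions on closed images and on supports of pushforwards | Step 3, proved directly for a coordinate projection |

The saving comes from the choice of object. The original integral estimate could be shortened using bounded convergence, but one would still have to keep the maps from escaping to infinity and to identify the pushforward of their limit. For joint laws, the corresponding facts are immediate from the convergence of the marginals.

#### 3.1.2 Disadvantages

We still use one selection theorem, namely the half of Prokhorov's theorem that extracts a convergent subsequence. In Euclidean space this is Helly's selection theorem for tight sequences. The original proof uses the other half together with Arzelà–Ascoli. It also produces a limiting map on all of $\mathcal Z$, whereas ours is defined only on $\operatorname{supp}P_Z$, which is all the theorem requires. Neither proof gives a rate of divergence.

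### 3.2 Comparison with Other Coupling Arguments

Each of our steps has a precedent. Step 1 is the standard tightness of couplings (Villani, 2008, Lemma 4.4). Step 2 is the argument by which McCann (1995) passes cyclical monotonicity to the support of a weak limit. The Cauchy sequence argument in Step 3 is used for isometries by Sturm (2012, Lemma 1.10; see also Nakajima, 2022, Section 7), and by Cornish et al. to show that bi-Lipschitz images of closed sets are closed.

The closest work in method is Nakajima (2024, Theorems 1.3 and 1.5). It uses limits of couplings to simplify the proof that Gromov's Lipschitz order is preserved under limits (Shioya, 2016, Theorem 4.35). After rescaling, that result supplies a measure-preserving Lipschitz map in each direction between our two supports. This alone does not give a homeomorphism, since such maps exist between a uniform interval and a uniform circle. We carry both inequalities in (2) on a single coupling, which makes the two maps mutually inverse. What we add is this application of the method, together with Proposition 2.2.

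### 3.3 Other Related Work

Tanielian et al. (2020), Verine et al. (2021), Salmona et al. (2022) and Tam et al. (2026) prove quantitative limitations of pushforward models. These concern Gaussian or log-concave priors and particular features of the target, such as separated modes, and do not cover an arbitrary pair of non-homeomorphic supports. In the other direction, Iske & Schönlieb (2026) prove approximation results for bi-Lipschitz flows whose constants are not uniformly bounded.

## 4 Conclusion and Future Work

Theorem 2.1 holds because a weak limit of measures on uniformly bi-Lipschitz graphs is again supported on a bi-Lipschitz graph. The same reasoning covers varying priors, stochastic generators and infinite-dimensional spaces. It would be interesting to know how the lower bound in Proposition 2.2 decays with $M$ for different kinds of topological mismatch.

---

# Supplementary Material

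## A Guide to Notation

| Symbol | Meaning |
|---|---|
| $\overline A$, $A^c$ | Closure and complement of $A$ |
| $A\cong B$ | There is a homeomorphism from $A$ onto $B$ |
| $f\#\mu$ | The measure $B\mapsto\mu(f^{-1}(B))$ |
| $\operatorname{supp}\mu$ | The points whose open neighbourhoods all have positive $\mu$-mass |
| $\mu_n\overset{\mathcal D}{\to}\mu$ | $\int h\,\mathrm d\mu_n\to\int h\,\mathrm d\mu$ for every bounded continuous $h$ |

## B Proofs

### B.1 Preliminaries

All measures are Borel probability measures on complete separable metric spaces. A sequence $(\mu_n)$ is *tight* if for each $\epsilon>0$ some compact $K$ has $\mu_n(K^c)<\epsilon$ for all $n$. We use two textbook theorems.

**Prokhorov** (Billingsley, 1999, Theorems 5.1 and 5.2). *A weakly convergent sequence is tight. A tight sequence has a subsequence that converges weakly to a probability measure.*

**Portmanteau** (Billingsley, 1999, Theorem 2.1). *If $\mu_n\overset{\mathcal D}{\to}\mu$ and $N$ is open, then $\liminf_n\mu_n(N)\ge\mu(N)$.*

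The complement of $\operatorname{supp}\mu$ is the union of the null members of a countable base, so it is open and null. Thus $\operatorname{supp}\mu$ is closed, and for open $N$,

$$\mu(N)>0\iff N\text{ meets }\operatorname{supp}\mu. \tag{B.1}$$

### B.2 The Limiting Coupling Is Supported on a Homeomorphism

**Theorem 2.1** (contrapositive form). *If $f_n\#P_Z\overset{\mathcal D}{\to}P_X^\star$ and $\operatorname{BiLip}f_n\not\to\infty$, then $\operatorname{supp}P_Z\cong\operatorname{supp}P_X^\star$.*

*Proof.* Passing to a subsequence, we may assume that the graph of every $f_n$ satisfies (2) with the same finite $M$.

*Step 1: take a limit of the joint laws.* Let $Q_n$ be the law of $(Z,f_n(Z))$, where $Z\sim P_Z$. Both sequences of marginals converge, so they are tight. Hence $(Q_n)$ is tight, since for compact $K$ and $L$,

$$Q_n\big((K\times L)^c\big)\le P_Z(K^c)+f_n\#P_Z(L^c).$$

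By Prokhorov's theorem we may pass to a further subsequence with $Q_n\overset{\mathcal D}{\to}Q$. The coordinate projections are continuous, so $Q$ has marginals $P_Z$ and $P_X^\star$. Let $S:=\operatorname{supp}Q$, and let $A\subseteq\mathcal Z$ and $B\subseteq\mathcal X$ be its projections.

*Step 2: $S$ is the graph of a homeomorphism from $A$ to $B$.* By the Portmanteau theorem, any open neighbourhood of a point of $S$ has positive $Q_n$-mass, and so meets the graph of $f_n$, for all large $n$. Any two points of $S$ can therefore be approximated arbitrarily well by two points on the graph of a single $f_n$. By continuity of the norms, (2) holds for all $(z,x),(z',x')\in S$. In particular, $z=z'$ if and only if $x=x'$. So $S$ is the graph of a bijection $f:A\to B$, and (2) says that $f$ and $f^{-1}$ are Lipschitz.

*Step 3: $A$ and $B$ are the two supports.* If $z_k\in A$ and $z_k\to z$, then $(f(z_k))$ is Cauchy, with some limit $x$. Since $S$ is closed, $(z,x)\in S$. Thus $A$ is closed. By (B.1), an open $N\subseteq\mathcal Z$ has $P_Z(N)=Q(N\times\mathcal X)>0$ exactly when $N$ meets $A$. Hence $\operatorname{supp}P_Z=\overline A=A$. Exchanging the coordinates gives $\operatorname{supp}P_X^\star=B$. $\square$

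### B.3 A Positive Fraction of Pairs Is Distorted

**Proposition 2.2** (contrapositive form). *If the marginals of $Q_n$ converge weakly to $P_Z$ and $P_X^\star$, and $\liminf_n\delta_n=0$ for some finite $M$, then $\operatorname{supp}P_Z\cong\operatorname{supp}P_X^\star$.*

*Proof.* Pass to a subsequence with $\delta_n\to0$. Step 1 used only the convergence of the marginals, so we may also assume $Q_n\overset{\mathcal D}{\to}Q$, where $Q$ has marginals $P_Z$ and $P_X^\star$.

Suppose two points of $S:=\operatorname{supp}Q$ violate (2). A violation is a strict inequality between continuous functions, so these points have open neighbourhoods $N$ and $N'$ such that every pair in $N\times N'$ violates (2). Independence and the Portmanteau theorem then give

$$0=\lim_n\delta_n\ge\liminf_n Q_n(N)\,Q_n(N')\ge Q(N)\,Q(N')>0,$$

a contradiction. So (2) holds on $S$, which is therefore the graph of a bi-Lipschitz bijection between its projections. Step 3 used only completeness and (B.1), so it again identifies these projections with the two supports. $\square$
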